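\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tF}{\mathrm{F}}
\newcommand{\Ci}{C_{\mathsf{init}}}
\newcommand{\bs}{\beta_{\mathsf{s}}}
\newcommand{\Wr}{W^{\mathsf{rank}}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of False Discovery Control\\ for Linear Forms in Noisy Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Du, Xia and Yuan showed that symmetric data aggregation controls the false discovery proportion, with guaranteed power, when many linear forms of a low-rank matrix are tested from noisy entries. We give a short proof of their main theorem. It starts from the guarantees for the initial estimator that they also use, and otherwise needs only the inequalities of Bernstein, Efron--Stein and (univariate) Berry--Esseen. There is no spectral expansion and no bivariate normal approximation, and the false discovery bound does not require locating the data-driven threshold. The argument also weakens the condition on dependence.
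\end{abstract}

\section{Introduction}

\subsection{Testing many linear forms}
A recommender system observes a few noisy entries of a low-rank matrix $M$ and must make many decisions about the others. \citet{MDXY}, henceforth MDXY, cast these decisions as tests of $H_{0T}:\langle M,T\rangle=\theta_T$ for $T$ in a family $\cH$. They compute a standardized statistic from each half of the sample, multiply the two, and use the negative products to estimate the number of false positives. Their main result (Theorem 5 there) says that this controls the false discovery proportion (FDP) and finds the strong signals, provided few pairs of null statistics are strongly correlated. Strong signals may be a vanishing fraction of $\cH$, so the proof must count rare, dependent events with small relative error.

\subsection{Overview of the proof}
The original proof has three layers. A linear expansion of the statistics is imported from \citet[Theorem 4]{MX}. The covariance of each pair of rejection indicators is then estimated by a bivariate Berry--Esseen theorem, a Taylor expansion of the bivariate normal law, a copula identity and Mills' ratio. Finally, the threshold is shown to fall in the range where these estimates apply. We replace each layer by a simple observation.

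\emph{The SVD step is an exact projection.} It is applied to a matrix with only $r$ columns, so it returns the column space of that matrix. The linear expansion then follows from one algebraic identity, \eqref{eq:identity}, and we prove it in full.

\emph{A smoothed count bounds its own variance.} Smooth the indicator of one quadrant of the rejection region by a logistic kernel. The result is increasing, and its derivatives are bounded by multiples of itself. The Efron--Stein inequality then bounds the relative variance of the whole count at once. No joint distribution has to be approximated.

\emph{Every strong signal outranks every null.} Hence, whenever there is a false discovery, all strong signals are already in the denominator of the FDP. The location of the threshold is irrelevant.

\subsection{Related work}
The statistics, the procedure and the theorem are due to MDXY. The threshold comes from \citet{BC} and the product statistic from \citet{Du}; see also \citet{Dai}. \citet{Zhang} shows that such thresholds can fail under general dependence. Debiased inference for matrix completion was developed by \citet{CFMY}, \citet{XY} and \citet{MX}. Our Proposition~\ref{prop:lin} is a matrix version of the expansion in the last paper, with a different proof. We use their decomposition of the debiased estimator and the leave-one-out device of \citet{CCFMY}. Writing a perturbed subspace as a graph over the true one is classical \citep{SS}.

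For Gaussian statistics, exceedance counts are often studied by Hermite expansion \citep{DR,SG}. We use instead the self-bounding form of the Efron--Stein argument, a standard idea in concentration of measure \citep[Chapter 3]{BLM}. The geometric grid of thresholds is retained from MDXY.

\subsection{Outline and notation}
Section~\ref{sec:single} treats individual statistics and Section~\ref{sec:multi} states the main theorem. All proofs are in the Supplement.

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_\tF$ for the Frobenius norm. The norms $\|\cdot\|_{\max}$ and $\|\cdot\|_{\ell_1}$ are entrywise, $\|\cdot\|_{2,\max}$ is the largest row norm, and $\odot$ is the entrywise product. Limits are taken as $n,d_1\to\infty$, and inequalities are asserted for large $n$. Constants in $\lesssim$ depend only on the sub-Gaussian constant and on the fixed numbers $c,\nu,\vartheta,C_{\mathsf{gap}}$ below.

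\section{Individual Test Statistics}\label{sec:single}

Let $M=U\Lambda V^\top\in\R^{d_1\times d_2}$, with $d_1\ge d_2$, have rank $r$, smallest nonzero singular value $\lambda_{\min}$ and condition number $\kappa_0$. Assume $d_1\|U\|_{2,\max}^2\vee d_2\|V\|_{2,\max}^2\le\mu r$. We observe $n=2m$ independent copies of $(X,Y)$, where $X$ is uniform on $\{e_ie_k^\top\}$ and $Y=\langle M,X\rangle+\xi$. The noise $\xi$ is independent of $X$, has mean zero and variance $\sigma^2$, and $\xi/\sigma$ is sub-Gaussian with a fixed constant. Put $p=m/(d_1d_2)$ and $\ell=\log d_1$. Everything in this section is computed separately on each half of the sample.

\paragraph{Initialization.}
Let $M_0$ be the rank-$r$ initial estimate, with singular vectors $U_0,V_0$. We use the following guarantee. For each row or column $l$ there is a rank-$r$ matrix $M_0^{(l)}$, determined by $M$ and the observations outside $l$, such that with probability tending to one, for all $l$,
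\begin{equation}\label{eq:init}
\begin{aligned}
\|M_0-M\|_{\max}\vee\|M_0^{(l)}-M\|_{\max}&\le \Ci\,\sigma\sqrt{d_1\ell/m},\\
\|U_0U_0^\top-U_0^{(l)}U_0^{(l)\top}\|_\tF\vee\|V_0V_0^\top-V_0^{(l)}V_0^{(l)\top}\|_\tF&\le \Ci\frac{\sigma}{\lambda_{\min}}\sqrt{\mu r d_1^2\ell/m}.
\end{aligned}
\end{equation}
These are the bounds for gradient descent that MDXY (Section C.1) quote, with $\Ci$ of order $\mu r\kappa_0^2$, from \citet[Appendix D]{CCFMY}, who work with Bernoulli sampling. Like MDXY, we take them as the input on the initial estimator and do not reanalyze gradient descent. Our results hold for any estimator satisfying \eqref{eq:init} with $\Ci\ge\sqrt{\mu r}$.

\paragraph{The statistic.}
Debias by $\widetilde M=M_0+p^{-1}\sum_{j\le m}(Y_j-\langle M_0,X_j\rangle)X_j$. Let $\widehat U$ and $\widehat V$ be the top $r$ left singular vectors of $\widetilde MV_0$ and $\widetilde M^\top U_0$, and set $\widehat M=\widehat U\widehat U^\top\widetilde M\widehat V\widehat V^\top$. The tangent projection is $\cP_M(T)=T-(I-UU^\top)T(I-VV^\top)$. With $\widehat\sigma^2=m^{-1}\sum_j(Y_j-\langle M_0,X_j\rangle)^2$, define
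\[
s_T=\|\cP_M(T)\|_\tF,\qquad \tau_T=\frac{\sigma s_T}{\sqrt p},\qquad
\widehat\tau_T=\frac{\widehat\sigma\|\cP_{M_0}(T)\|_\tF}{\sqrt p},\qquad
W_T=\frac{\langle\widehat M,T\rangle-\theta_T}{\widehat\tau_T}.
\]
As in MDXY, $|\cH|\le d_1d_2$ and all $s_T>0$. The null and non-null sets $\cH_0,\cH_1$ have sizes $q_0,q_1$. With $\beta_0=\min_{T\in\cH_0}s_T\sqrt{d_2/r}/\|T\|_\tF$, their rate is
\begin{equation}\label{eq:hn}
h_n=\Ci\max_{T\in\cH_0}\frac{\kappa_0\|T\|_{\ell_1}}{\beta_0\|T\|_\tF}
\left\{\sqrt{\frac{\mu^5r^5d_1\ell^2}{n}}+\frac{\Ci^2\sigma}{\lambda_{\min}}\sqrt{\frac{\mu^6r^5d_1^3\ell^2}{n}}\right\}.
\end{equation}

\paragraph{Linearization.}
We abbreviate
\[
a=\sqrt{\mu r},\quad v=\frac a{\sqrt{d_2}},\quad \omega=\sqrt{\frac{d_1\ell}m},\quad
\zeta=\frac{\Ci\sigma\omega\sqrt{d_1d_2}}{\lambda_{\min}},\quad
\epsilon_n=\Ci\kappa_0a^4(\omega+\zeta)\sqrt\ell,
\]
and $\chi_T=v\|T\|_{\ell_1}/s_T$. Incoherence gives $\|\cP_M(e_ie_k^\top)\|_\tF\le\sqrt2v$. The braces in \eqref{eq:hn} are at least $a^5(\omega+\zeta)\sqrt{\ell/2}$. Therefore
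\begin{equation}\label{eq:rates}
\chi_T\ge1/\sqrt2\quad(T\in\cH),\qquad \epsilon_n\lesssim\chi_T\epsilon_n\lesssim h_n\quad(T\in\cH_0).
\end{equation}
The linear part of $W_T$ is $S_T=\sum_{j\le m}(\xi_j/\sigma)\psi_T(X_j)$, where $\psi_T(X)=\langle X,\cP_M(T)\rangle/(s_T\sqrt p)$. Direct calculation gives
\begin{equation}\label{eq:psi}
|\psi_T|\le b:=v\sqrt{2/p}\lesssim\frac{h_n}\ell,\qquad
m\,\E\psi_T\psi_{T'}=\rho_{T,T'}:=\frac{\langle\cP_M(T),\cP_M(T')\rangle}{s_Ts_{T'}}.
\end{equation}

\begin{Proposition}\label{prop:lin}
Suppose $h_n\to0$. On an event $\cE$ with $\PP(\cE)\to1$, for both halves and all $T\in\cH$,
\[
|S_T|\lesssim\sqrt\ell,\qquad
\left|\frac{\langle\widehat M-M,T\rangle}{\tau_T}-S_T\right|\lesssim\chi_T\epsilon_n,\qquad
\left|\frac{\widehat\tau_T}{\tau_T}-1\right|\lesssim\frac{\chi_T\epsilon_n}{\sqrt\ell}.
\]
In particular, $|W_T-S_T|\lesssim h_n$ on $\cE$ for all $T\in\cH_0$.
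\end{Proposition}

\section{Multiple Tests}\label{sec:multi}

\subsection{The Aggregation Procedure}
Superscripts $(1),(2)$ indicate the two halves. Fix $\alpha\in(0,1)$ and let $\Wr_T=W_T^{(1)}W_T^{(2)}$. The procedure rejects $H_{0T}$ if $\Wr_T>L$, where
\begin{equation}\label{eq:L}
L=\inf\big\{t>0:\ \#\{T:\Wr_T<-t\}\le\alpha\,(\#\{T:\Wr_T>t\}\vee1)\big\}.
\end{equation}
Let $R$ be the number of rejections and $N^\pm(t)=\#\{T\in\cH_0:\pm\Wr_T>t\}$. Then $\mathrm{FDP}=N^+(L)/(R\vee1)$ and $\mathrm{POWER}=(R-N^+(L))/q_1$.

\subsection{Null Counts under Dependence}
Fix $c,\nu>0$. A pair $(T,T')\in\cH_0^2$ is \emph{strongly correlated} if $\rho_{T,T'}\ge cq_0^{-\nu}$, and $\bs$ is the proportion of such pairs. We take $q_0$ large enough that $cq_0^{-\nu}\le1$. Diagonal pairs then count, so $\bs\ge1/q_0$. Let $G(t)$ be the probability that a product of two independent standard normal variables exceeds $t$.

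\begin{Proposition}\label{prop:count}
Fix $\vartheta\in(0,1)$ and put $c_0=\min\{1,\nu,1/\vartheta-1\}$. If $\delta:=\bs^{\vartheta}\vee h_n\to0$, then uniformly in $t\ge0$,
\[
\E\Big[\big|q_0^{-1}N^\pm(t)-G(t)\big|\,\I_\cE\Big]\lesssim\delta^{c_0/10}G(t)+\delta .
\]
\end{Proposition}

\subsection{Theoretical Guarantees}
For a fixed $C_{\mathsf{gap}}>0$, the strong signals are
\[
\cS=\Big\{T\in\cH:\ |\langle M,T\rangle-\theta_T|\ge C_{\mathsf{gap}}\Ci\,\sigma\|T\|_{\ell_1}\,\ell\sqrt{d_1/n}\Big\},\qquad\eta_n=|\cS|.
\]
MDXY display $h_n$ with extrema over $\cH_0$, as in \eqref{eq:hn}. However, their notation table takes $\beta_0$ over all of $\cH$, and their proof applies the rate $h_n$ to non-null forms too. To keep track of this, let $\bar h_n$ be \eqref{eq:hn} with both extrema taken over $\cH\setminus\cS$. When $h_n$ covers all of $\cH$, as in their proof, $h_n\to0$ already implies $\bar h_n\to0$.

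\begin{Theorem}\label{thm:main}
Suppose that $h_n\to0$ and that $(\bs^{\vartheta}\vee h_n)\,q_0/\eta_n\to0$ for some fixed $\vartheta\in(0,1)$. Then
\[
\mathrm{FDP}\le\alpha(1+o_p(1)).
\]
Moreover, when $\bar h_n\to0$, with probability tending to one every strong signal is rejected, so that $\mathrm{POWER}\ge\eta_n/q_1$.
\end{Theorem}

The case $\vartheta=1/2$ gives Theorem 5 of MDXY, and larger $\vartheta$ allows more dependence. Their proof makes three simplifications that are absent from the statement: $q_0\gtrsim|\cH|$, $h_n\gtrsim(rd_1/n)^{1/4}$, and a two-sided bound $|\rho_{T,T'}|\le cq_0^{-\nu}$ for weakly correlated pairs. None is needed here.

\section{Concluding Remarks}
The power bound cannot be derived from \eqref{eq:init} if the rate covers only the nulls. To see this, take a constant matrix $M$, Gaussian noise and $M_0=M$. For $T_0=(e_1-e_2)(e_1-e_2)^\top$ we have $\cP_M(T_0)=0$. The variable $\langle\widehat M,T_0\rangle$ is symmetric, by swapping two rows, and is nonzero with probability tending to one. So the two halves give it opposite signs with limiting probability $1/2$. On that event $\Wr_T\to-\infty$ as $(T,\theta_T)\to(T_0,0)$. Now double a given family by adding non-nulls close enough to $(T_0,0)$. This leaves $h_n,\bs,q_0,\eta_n$ unchanged, yet with probability at least $1/3$ nothing is rejected.

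We have treated the main theorem only. The explicit probability bounds in the supplement of MDXY and their whitening procedure are not considered here.

\appendix
\begin{center}{\Large\bf Supplement}\end{center}

\section{Proofs of Main Results}
We use three standard inequalities.
\begin{itemize}
\item \emph{Bernstein.} Let $x_1,\dots,x_N$ be independent centered Euclidean vectors with $\E\|x_j\|^k\le k!\,s^2u^{k-2}/2$ for all $k\ge2$. Then $\PP(\|\sum x_j\|\ge t)\le2\exp\{-t^2/(2Ns^2+2ut)\}$ \citep[Theorem 3.3]{Pin}. For symmetric $d\times d$ matrices with $\E x_j^k\preceq k!\,s^2u^{k-2}I/2$, the largest eigenvalue of the sum obeys the same bound with prefactor $d$ \citep[Theorem 6.2]{Tropp}.
\item \emph{Berry--Esseen.} If a sum of independent centered real variables $x_j$ has variance one, its law and $N(0,1)$ differ by $O(\sum\E|x_j|^3)$ on every half-line.
\item \emph{Efron--Stein.} If $F$ and $F_j$ are square-integrable functions of independent variables and $F_j$ does not depend on the $j$th, then $\Var F\le\sum_j\E(F-F_j)^2$ \citep[Theorem 3.1]{BLM}.
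\end{itemize}

\subsection{Proof of Proposition \ref{prop:lin}}
Rescale so that $\lambda_{\min}=1$, and work on the event \eqref{eq:init}. By \eqref{eq:rates}, $\kappa_0a^4(\omega+\zeta)\to0$. Each use of Bernstein's inequality below fails with probability $O(d_1^{-3})$, and there are $O(d_1^2)$ uses.

For a matrix $A$ with $d$ rows, write $[A]=\sqrt d\,\|A\|_{2,\max}$. Then $[U],[V]\le a$ and
\[
\|A\|\le[A],\qquad[AA']\le[A]\,\|A'\|,\qquad[(I-VV^\top)A]\le2a[A].
\]
Also $\sqrt{d_1d_2}\,\|AA'^\top\|_{\max}\le[A][A']$ when $A,A'$ have $d_1,d_2$ rows. Put
\[
\Delta=M_0-M,\qquad Z=p^{-1}\sum_j\xi_jX_j,\qquad B=p^{-1}\sum_jX_j-\mathbf 1\mathbf 1^\top.
\]
Then $[\Delta],[\Delta^\top]\le\zeta$, and $\widetilde M=M+E$ with $E=Z-B\odot\Delta$.

\subsubsection{The initial subspaces}
The matrix $V^\top M_0^\top U=\Lambda+V^\top\Delta^\top U$ has an inverse $D$ with $\|D\|\le2$. Since $M_0$ has rank $r$, its row space has the basis
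\[
\bar V=M_0^\top UD=V+H,\qquad H=(I-VV^\top)\Delta^\top UD.
\]
Here $V^\top H=0$, $\|H\|\lesssim\zeta$ and $[H]\lesssim a\zeta$. It follows that $M_0=M_0V\bar V^\top$ and $V_0V_0^\top=\bar V(I+H^\top H)^{-1}\bar V^\top$. Hence
\begin{equation}\label{eq:delta}
\Delta=(\Delta V)V^\top+(M_0V)H^\top,\qquad[V_0V_0^\top-VV^\top]\lesssim a\zeta .
\end{equation}
Define $\bar U$ symmetrically. Define $H^{(i)}$ from $M_0^{(i)}$ in the same way, setting it to zero if $M_0^{(i)}$ violates the first line of \eqref{eq:init}. The map $\Pi\mapsto\Pi V(V^\top\Pi V)^{-1}$ sends $V_0V_0^\top$ to $\bar V$, and is $O(1)$-Lipschitz in Frobenius norm on $\{\|\Pi-VV^\top\|\le1/2\}$. So \eqref{eq:init} gives
\begin{equation}\label{eq:loo}
\|H-H^{(i)}\|_\tF\lesssim v\zeta .
\end{equation}

\subsubsection{The noise, one row at a time}
Fix a row $i$. Let $w_1',\dots,w_{d_2}'$ be vectors determined by the observations outside it, and let $w_1,\dots,w_{d_2}$ be arbitrary. We claim that
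\begin{equation}\label{eq:row}
\frac1\sigma\Big\|\sum_kZ_{ik}w_k\Big\|+\Big\|\sum_kB_{ik}w_k\Big\|
\lesssim\omega d_2\Big\{\max_k\|w_k'\|+\Big(\sum_k\|w_k-w_k'\|^2\Big)^{1/2}\Big\}.
\end{equation}
By Bernstein's inequality, the row contains $m_i=(1+O(\omega))m/d_1$ observations. Given all the other observations, their columns $k_j$ are independent and uniform. If $\bar w$ is the average of the $w_k'$, the two sums with $w=w'$ equal
\[
p^{-1}\sum_j\xi_jw'_{k_j}\qquad\text{and}\qquad p^{-1}\sum_j(w'_{k_j}-\bar w)+(m_i/p-d_2)\bar w .
\]
Since $p^{-1}\sqrt{m_i\ell}\asymp\omega d_2$, Bernstein's inequality proves \eqref{eq:row} for $w=w'$. The choice $w_k'=e_k$ bounds the Euclidean norm of row $i$ of $Z/\sigma$ and of $B$ by $O(\omega d_2)$. Cauchy--Schwarz then handles $w-w'$, which proves the claim.

Let the subscript $k$ denote row $k$, written as a column. Apply \eqref{eq:row} to $w_k=V_k$, $H_k$, $V_k\bar V_k^\top$ and $H_k\bar V_k^\top$, viewing matrices as vectors and forming $w'$ by replacing $H$ with $H^{(i)}$. By \eqref{eq:loo}, the braces are $O(v)$, $O(v\zeta)$, $O(v^2)$ and $O(v^2\zeta)$, respectively. The first two choices give $[ZV]\lesssim a\zeta$ and $[ZH]\lesssim a\zeta^2$. The last two, with \eqref{eq:delta}, give
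\[
[(B\odot\Delta)\bar V]\lesssim[\Delta V]\,\omega a^2+[M_0V]\,\omega a^2\zeta\lesssim\kappa_0a^3\omega\zeta .
\]
For columns, interchange $d_1$ and $d_2$. The bound \eqref{eq:loo} is then too large by a factor $\sqrt{d_1/d_2}$, but $\omega$ in \eqref{eq:row} shrinks by the same factor. Thus
\begin{equation}\label{eq:EV}
[E\bar V-ZV]+[E^\top\bar U-Z^\top U]\lesssim\kappa_0a^3(\omega+\zeta)\zeta,\qquad[E\bar V]+[E^\top\bar U]\lesssim a\zeta .
\end{equation}

We also have $\|E\|\lesssim\zeta$. Indeed, Bernstein's inequality for the symmetric dilations of $\xi_jX_j$, with $s^2\asymp\sigma^2/d_2$ and $u\asymp\sigma$, gives $\|Z\|\lesssim\sigma\omega\sqrt{d_1d_2}\le\zeta$. The absolute row and column sums of $B$ are $O(d_2)$ and $O(d_1)$, so $\|B\odot\Delta\|\lesssim\sqrt{d_1d_2}\,\|\Delta\|_{\max}\le\zeta$.

\subsubsection{The projection step}
Set $\Gamma=E^\top\bar U\Lambda^{-1}$, so that $\|\Gamma\|\lesssim\zeta$ and $[\Gamma]\lesssim a\zeta$. The matrices $P=\widehat U\widehat U^\top$ and $Q=\widehat V\widehat V^\top$ project onto the column spaces of
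\[
\widetilde M\bar V=U\Lambda+E\bar V\qquad\text{and}\qquad V_1:=\widetilde M^\top\bar U\Lambda^{-1}=V+\Gamma .
\]
Since $P\widetilde M\bar V=\widetilde M\bar V$ and $M(I-\bar VV^\top)=0$, we have the exact identity
\begin{equation}\label{eq:identity}
\widehat M=(U\Lambda+E\bar V)(QV)^\top+PE(I-\bar VV^\top)Q .
\end{equation}
From $Q=V_1(V_1^\top V_1)^{-1}V_1^\top$ we get $[Q]\lesssim a$, and likewise $[P]\lesssim a$. Also $(I-\bar VV^\top)V_1=-H+(I-\bar VV^\top)\Gamma$ has norm $O(\zeta)$. So the last term of \eqref{eq:identity} has entries $O(a^2\zeta^2/\sqrt{d_1d_2})$.

Next, $(V_1^\top V_1)^{-1}V_1^\top V=I-V^\top\Gamma+O(\zeta^2)$ in spectral norm. Hence
\[
[QV-V-(I-VV^\top)\Gamma]\lesssim a\zeta^2,\qquad[QV-V]\lesssim a\zeta .
\]
Therefore $\widehat M=M+E\bar VV^\top+U\bar U^\top E(I-VV^\top)$, up to entries $O(\kappa_0a^2\zeta^2/\sqrt{d_1d_2})$. Compare this with $\cP_M(Z)=ZVV^\top+UU^\top Z(I-VV^\top)$. By \eqref{eq:EV},
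\[
\|\widehat M-M-\cP_M(Z)\|_{\max}\lesssim\frac{\kappa_0a^5(\omega+\zeta)\zeta}{\sqrt{d_1d_2}}=\frac{\sigma v\epsilon_n}{\sqrt p}.
\]
As $\langle\cP_M(Z),T\rangle=\tau_TS_T$, pairing with $T$ proves the second bound of the proposition.

The first bound follows from Bernstein's inequality and \eqref{eq:psi}, which give $|S_T|\lesssim\sqrt\ell+b\ell\lesssim\sqrt\ell$. For the third, \eqref{eq:delta} and its analogue for $U_0$ give $\|(\cP_{M_0}-\cP_M)(e_ie_k^\top)\|_\tF\lesssim v\zeta$. Hence $\|\cP_{M_0}(T)\|_\tF/s_T=1+O(\chi_T\zeta)$. Finally, $\widehat\sigma$ is within $\|\Delta\|_{\max}$ of $(m^{-1}\sum\xi_j^2)^{1/2}$, which is $\sigma(1+O(\omega))$ by Bernstein's inequality. So $\widehat\sigma/\sigma=1+O(\Ci\omega)$, and the third bound follows. \qed

\subsection{Proof of Proposition \ref{prop:count}}
In this proof $W_T$ and $S_T$ denote the pairs in $\R^2$ formed from the two halves, and $\Phi$ is standard Gaussian measure on $\R^2$. The set $A=\{x:x_1,x_2>0,\ x_1x_2>t\}$ is closed under increasing either coordinate, and $\Phi(A)=G(t)/2$. Each region $\{\pm x_1x_2>t\}$ consists of two reflections of $A$. Changing the sign of all statistics from one half preserves every property used below. It therefore suffices to count the nulls with $W_T\in A$.

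Put $K=\delta^{-c_0/5}$ and $\pi=\Phi(A)+\delta$. Since $1/q_0\le\bs\le\delta^{1/\vartheta}$ and $b\lesssim\delta$,
\begin{equation}\label{eq:small}
q_0^{-\nu}+b+\bs/\pi\lesssim K^{-5}.
\end{equation}
Let $f(x)=\PP(x+\Xi/K\in A)$, where $\Xi$ has independent coordinates with the logistic density $g(y)=e^y/(1+e^y)^2$. The function $f$ is increasing in each coordinate, and $|g'|,|g''|\le g$. Differentiating the convolution gives
\begin{equation}\label{eq:self}
0\le\partial_kf\le Kf,\qquad|\partial_k^2f|\le K^2f\qquad(k=1,2).
\end{equation}

\subsubsection{The cost of smoothing}
Let $u=K^{-1}\log(1/\delta)$, $A_-=A+(u,u)$ and $A_+=A-(u,u)$, so that $A_-\subset A\subset A_+$. Each logistic tail beyond $Ku$ has mass at most $\delta$, so
\[
\I\{S_T\in A_-\}-2\delta\le f(S_T)\le\I\{S_T\in A_+\}+2\delta .
\]
Since $u\gg h_n$, Proposition~\ref{prop:lin} shows that $\I\{W_T\in A\}$ obeys the same bounds on $\cE$.

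The coordinates of $S_T$ are independent, and the nonempty sections of $A_\pm$ are half-lines. Applying Berry--Esseen to one coordinate at a time gives $\PP(S_T\in A_\pm)=\Phi(A_\pm)+O(b)$. The disc of radius $\sqrt{2\log(1/\delta)}$ has Gaussian measure $1-\delta$. On this disc, a shift by $(2u,2u)$ changes the Gaussian density by a factor $1+O(K^{-1/2})$. Thus $\Phi(A_+)\le(1+O(K^{-1/2}))\Phi(A_-)+\delta$. Altogether, for every null $T$,
\begin{equation}\label{eq:bias}
\E\big[|\I\{W_T\in A\}-f(S_T)|\,\I_\cE\big]+|\E f(S_T)-\Phi(A)|\lesssim K^{-1/2}\Phi(A)+\delta .
\end{equation}
In particular, $\E f(S_T)\lesssim\pi$.

\subsubsection{The variance of the smoothed count}
Let $F=q_0^{-1}\sum_{T\in\cH_0}f(S_T)$. Delete one observation $(X,\xi)$ from half $k$. This removes the summand $z_T=(\xi/\sigma)\psi_T(X)$ from the $k$th coordinate of each $S_T$. Let $f_T$, $\dot f_T$ and $F'$ be the values of $f(S_T)$, $\partial_kf(S_T)$ and $F$ after the deletion. They are independent of $(X,\xi)$.

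Since $Kb\le1$, \eqref{eq:self} shows that $f$ changes by a factor of at most $e^{|\xi|/\sigma}$ along the deleted step. In particular $f_Te^{-|\xi|/\sigma}\le f(S_T)$, so independence gives $\E f_T\lesssim\pi$ and $\E F'^2\lesssim\E F^2$. By Taylor's formula,
\[
\Big|F-F'-q_0^{-1}\sum_T\dot f_Tz_T\Big|\le K^2q_0^{-1}\sum_Tf_Tz_T^2e^{|\xi|/\sigma}.
\]
By \eqref{eq:psi}, $\E z_Tz_{T'}=\rho_{T,T'}/m$ and $\E z_T^4e^{2|\xi|/\sigma}\lesssim b^2/m$. Averaging first over $(X,\xi)$ yields
\[
m\,\E(F-F')^2\lesssim q_0^{-2}\sum_{T,T'}\rho_{T,T'}\,\E\dot f_T\dot f_{T'}+K^4b^2\,\E F^2 .
\]
Recall that $0\le\dot f_T\le Kf_T\le K$. A strongly correlated pair therefore contributes $O(K^2\pi)$ to the sum. Any other pair contributes at most $cq_0^{-\nu}K^2\,\E f_Tf_{T'}$. Sum over the $2m$ observations. The Efron--Stein inequality and \eqref{eq:small} give
\[
\Var F\lesssim K^2\bs\pi+(K^2q_0^{-\nu}+K^4b^2)\,\E F^2\lesssim K^{-1}(\pi^2+\Var F).
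\]
As $K\to\infty$, we conclude that $\Var F\lesssim\pi^2/K$. Together with \eqref{eq:bias}, this proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Symmetry at every threshold}
Fix $\varepsilon\in(0,1/2)$. We claim that, with probability tending to one,
\begin{equation}\label{eq:sym}
N^+(t)\le(1+7\varepsilon)N^-(t)+2\varepsilon\eta_n\qquad\text{for all }t\ge0 .
\end{equation}
This is trivial when $q_0\le2\varepsilon\eta_n$. Along the remaining $n$, the hypothesis $\delta q_0/\eta_n\to0$ forces $\delta\to0$.

Define $t_j$ by $G(t_j)=\frac12(1+\varepsilon)^{-j}$, so that $t_0=0$. Let $J$ be the first index with $q_0G(t_J)\le\varepsilon\eta_n$. Then $G(t_J)\ge\varepsilon\eta_n/(2q_0)\gg\delta$, and so $J\lesssim\varepsilon^{-1}\log(1/\delta)$. By Proposition~\ref{prop:count} and Markov's inequality, all the ratios $N^\pm(t_j)/(q_0G(t_j))$ with $j\le J$ lie in $[1-\varepsilon,1+\varepsilon]$, except with probability at most
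\[
\PP(\cE^c)+\frac C\varepsilon\sum_{j\le J}\Big(\delta^{c_0/10}+\frac\delta{G(t_j)}\Big)
\lesssim\PP(\cE^c)+\frac{\delta^{c_0/10}\log(1/\delta)}{\varepsilon^2}+\frac{\delta q_0}{\varepsilon^3\eta_n}\to0 .
\]
When they do, monotonicity gives, for $t\in[t_{j-1},t_j]$ and $j\le J$,
\[
N^+(t)\le N^+(t_{j-1})\le\frac{(1+\varepsilon)^2}{1-\varepsilon}N^-(t_j)\le(1+7\varepsilon)N^-(t).
\]
For $t\ge t_J$ it gives $N^+(t)\le2\varepsilon\eta_n$. This proves \eqref{eq:sym}.

\subsubsection{FDP control}
Work on $\cE$ and put $\mathsf w_T=(\langle M,T\rangle-\theta_T)/\tau_T$. By Proposition~\ref{prop:lin},
\begin{equation}\label{eq:W}
W_T^{(k)}=(\mathsf w_T+u_k)\,\tau_T/\widehat\tau_T^{(k)},\qquad|u_k|\lesssim\sqrt\ell+\chi_T\epsilon_n\qquad(k=1,2).
\end{equation}
For a null $T$, this gives $|\Wr_T|\lesssim\ell$. For $T\in\cS$, the bound $\Ci\ge a$ gives $|\mathsf w_T|\ge C_{\mathsf{gap}}\chi_T\ell/\sqrt2\gg|u_k|$, while $\widehat\tau_T^{(k)}/\tau_T\lesssim\chi_T$. Both factors then have the sign of $\mathsf w_T$, and $\Wr_T\gtrsim\ell^2$. So every strong signal outranks every null. Hence either $\mathrm{FDP}=0$ or $R\ge\eta_n$.

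The counts in \eqref{eq:L} are right-continuous step functions that vanish for large $t$. The inequality there thus holds at $t=L$, and so $N^-(L)\le\alpha(R\vee1)$. Now \eqref{eq:sym} yields
\[
\mathrm{FDP}\le(1+7\varepsilon)\alpha+2\varepsilon
\]
with probability tending to one. As $\varepsilon$ is arbitrary, the first claim follows.

\subsubsection{Power analysis}
If $\bar h_n\to0$, then as in \eqref{eq:rates}, $\chi_T\epsilon_n\to0$ uniformly over $T\notin\cS$. For these $T$, we have $|u_k|\lesssim\sqrt\ell$ and $\tau_T/\widehat\tau_T^{(k)}\le2$ in \eqref{eq:W}. Whatever the value of $\mathsf w_T$,
\[
(\mathsf w_T+u_1)(\mathsf w_T+u_2)\ge-(u_1-u_2)^2/4\ge-C\ell .
\]
So on $\cE$ no ranking statistic lies below $-4C\ell$, and therefore $L\le4C\ell$. Every strong signal has $\Wr_T\gtrsim\ell^2$ and is rejected. \qed

\end{document}
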